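# Best Responses on Uncertain Causal Graphs: The Role of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider strategic agents who know a linear classifier but hold a Gaussian prior over the edge weights of the causal graph linking their features. An agent looks for a cheap effort profile that fails the classifier with probability at most $\delta$. Efthymiou, Podimata, Sen and Ziani (2025) solve this problem by convex programming when feature contributions are Gaussian. We ask how far this tractability extends, and find a threshold in the *depth* of the graph at $\Theta(\log(1/\delta))$.

Our computational lower bounds are worst-case, use correlated edge weights, and assume the randomized Exponential Time Hypothesis. At depth $(1+o(1))\ln(1/\delta)$, no polynomial-time agent can guarantee passing with probability $1/2+\varepsilon$, even with an exponentially enlarged budget. At depth seven, for example, a profile that passes with probability 99% may exist while 51% is out of reach. Already at depth two, for every fixed $\delta<1/2$, the failure probability cannot be approximated arbitrarily well.

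The logarithmic depth is optimal up to a constant factor. Below depth $c\ln(1/\delta)$, for every Gaussian prior, a randomized polynomial-time algorithm attains failure probability $\delta^{1/3}$ with nearly the same budget. We also show, unconditionally and with independent edge weights, that convexity can fail at depth two and approximate convexity at depth $O(\log(1/\delta))$.

## 1 Introduction

A patient who wants to improve a risk score can act on a measured quantity directly, or on something upstream of it. Exercise affects weight, weight affects blood pressure, and blood pressure enters the score. A principal often prefers the upstream intervention. For the patient, however, each additional link is another effect of uncertain size.

Efthymiou et al. (2025) model this choice as a chance-constrained program. Their Lemma 4 states that the program is convex for $\delta\le 1/2$ if the agent is uncertain about either the classifier or the graph, but not both. The argument uses that the vector of feature contributions is Gaussian. This holds when the graph is known, and when the classifier is known and all directed paths are single edges. Along longer paths, uncertain weights multiply.

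One might hope that the conclusion survives on graphs with a few layers, at least approximately. We determine, up to a constant factor, how many layers it survives.

**Summary of Contributions.**

*Limits of convexity:* In Section 3, we show that for every $\delta\le 1/2$ the feasible set can be non-convex on three features, with a known classifier and independent edge weights. At depth $O(\log(1/\delta))$, an average of feasible profiles can fail with certainty.

*Limits of computation:* Section 4 contains our main result, which assumes the randomized Exponential Time Hypothesis (rETH) and uses correlated edge weights. At depth $(1+o(1))\ln(1/\delta)$, an efficient agent cannot always beat a coin flip by a constant margin, even when a cheap and fully desirable profile passes with probability $1-\delta$. We also prove a constant gap at depth two, and a gap exponential in the depth at arbitrarily small failure probabilities.

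*Tightness:* In Section 5, we show that approximate convexity and efficient approximation hold up to depth $c\ln(1/\delta)$, for an absolute constant $c>0$.

**Related Work:** Effort in causal models of strategic classification was studied by Kleinberg and Raghavan (2019) and Miller et al. (2020). Cohen et al. (2024) consider the complexity of best responses under priors over the classifier. Closest to us are Efthymiou et al. (2025), who suggest that *total* uncertainty is intractable but give no reduction. Our lower bounds need only *partial* uncertainty.

For arbitrary finite distributions, hardness of "$1-\varepsilon$ versus $1/2+\varepsilon$" is familiar from learning halfspaces (Guruswami and Raghavendra, 2006; Feldman et al., 2006). A graph of fixed depth only produces Gaussian polynomials of fixed degree, which those results do not address. Conservative approximations of chance constraints appear in Nemirovski and Shapiro (2006) and, for polynomial noise, Rao et al. (2022). Diakonikolas et al. (2024) robustly learn Gaussian polynomial threshold functions of any fixed degree. Their learner is improper, so it does not yield an effort profile. We know of no earlier work locating a threshold in depth.

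Our reduction starts from the hardness of optimizing over separable quantum states (Aaronson et al., 2009; Harrow and Montanaro, 2013), which Barak et al. (2012) applied to hypercontractive norms. We combine it with a normal approximation of the kind developed by Nourdin and Peccati (2009) and De and Servedio (2014). Our algorithm adapts the iterated Radon points of Clarkson et al. (1996) to correlated samples.

## 2 Model

We use the model of Efthymiou et al. (2025) with uncertainty over the graph only (their Model 2).

**Causal graph.** The $d$ features are the nodes of a directed acyclic graph with weighted adjacency matrix $A$. The contribution matrix is $\mathbb C=\sum_{k\ge0}A^k$. The *depth* is the largest number of edges on a directed path.

The agent knows the topology, the classifier $h$, and her shortfall $\alpha>0$. Her prior on the edge weights is $\mathcal N(\mu_w,\Sigma_w)$, where $\Sigma_w$ may be singular. All inputs are rational. We write $Z=\mathbb Ch$. At depth $L$, each entry of $Z$ is a polynomial of degree at most $L$ in a standard Gaussian vector.

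**Effort.** Fix a rational $p\ge1$ and weights $c_f>0$. A profile $e\in\mathbb R^d$ has
$$\mathsf{Cost}(e)=\Big(\sum_f c_f|e_f|^p\Big)^{1/p},\qquad \mathsf{Risk}(e)=\mathbb P[Z^\top e<\alpha].$$
The agent minimizes cost over $\mathcal S_\delta=\{e:\mathsf{Risk}(e)\le\delta\}$. Given a set $\mathcal D$ of desirable features, $e$ is *$\beta$-desirable* if $\|e_{\mathcal D}\|_2\ge\beta\|e\|_2$.

**Conventions.** We write $\Phi$ for the standard normal distribution function and $\mathrm{He}_j$ for the monic Hermite polynomials orthogonal under that law. For a random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$. The hypothesis rETH states that 3SAT with $n$ clauses has no randomized $2^{o(n)}$-time algorithm.

## 3 The Limits of Convexity

At depth one, $Z$ is Gaussian and $\mathcal S_\delta$ is convex for $\delta\le1/2$. Our first example shows that this does not extend by even one layer, however cautious the agent is.

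**Proposition 1.** *For every $\delta\in(0,1/2]$, there is an instance on a path of three features, with independent edge weights, in which $\mathcal S_\delta$ is not convex.*

The proof is in Appendix A.1. Under Model 2, the convexity claim of Efthymiou et al. therefore needs an extra hypothesis, such as depth one.

Mild non-convexity would be harmless if averages of safe profiles remained fairly safe. At logarithmic depth this fails too.

**Proposition 2.** *There is an absolute constant $C$ such that, for every $\delta\in(0,1/2]$, some instance of depth at most $C\ln(1/\delta)$ with independent edge weights has a profile of risk $1$ in the convex hull of $\mathcal S_\delta$.*

The proof is in Appendix A.2. A long path supplies a *gamble*: a score change that has mean zero but is nearly always positive. Averaging gambles destroys them, as in the familiar failure of subadditivity for value-at-risk (Artzner et al., 1999). We next show that gambles can also be hidden.

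## 4 The Limits of Computation

We give the agent considerable slack. She may raise her risk from $\delta$ to $\delta'$ and overspend exponentially. She may even spend without limit, provided an exponentially small share of her effort is desirable.

**Definition 1.** Fix constants $L$ and $\delta\le\delta'$. Consider instances of depth at most $L$, with all $c_f=1$, in which some $1$-desirable profile has cost at most $1$ and risk at most $\delta$. Call a profile *admissible* if it has cost at most $2^d$ or is $2^{-d}$-desirable. The triple $(L,\delta,\delta')$ is *hard* if no randomized polynomial-time algorithm outputs, with probability at least $2/3$ on every such instance, an admissible profile of risk at most $\delta'$.

**Theorem 1.** *Assume rETH, and allow correlated edge weights.*

*(a) Let $j\ge2$ and let $r_j$ be the largest zero of $\mathrm{He}_j$. If $\Phi(-r_j)<\delta\le\delta'<1/2$, then $(2j-1,\delta,\delta')$ is hard. In particular, depth $5$ suffices for $\delta=0.05$, depth $7$ for $\delta=0.01$, and depth $(1+o(1))\ln(1/\delta)$ as $\delta\to0$.*

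*(b) For every $\delta\in(0,1/2)$, there is $\delta'>\delta$ such that $(2,\delta,\delta')$ is hard.*

*(c) There is an absolute constant $L_0$ such that $(L,\exp(-L/6)\,\delta',\delta')$ is hard for all $L\ge L_0$ and all $\delta'\in(0,1/2)$.*

The value $1/2$ in part (a) is the trivial benchmark. If $e$ moves the score at all, a large multiple of $e$ or of $-e$ has risk at most $1/2+\varepsilon$.

All three parts come from one reduction. Let $g_0,g_1,G$ be independent standard Gaussians. For a univariate polynomial $V$, define
$$\nu(V)=\inf_{t\in\mathbb R,\ \sigma\ge0}\mathbb P[tV(g_0)+\sigma G\le0].$$
This is the best risk available from the "visible" score $V(g_0)$ together with Gaussian noise.

**Lemma 1 (Hiding a gamble).** *Assume rETH. Let $V,W$ be univariate polynomials of degree at most $L$, where $L\ge2$, $V$ has rational coefficients, and $\mathbb EW(g_1)=0$. Suppose that, for some $\sigma_0\ge0$,*
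$$\mathbb P[V(g_0)+\sigma_0G+W(g_1)\le0]<\delta\le\delta'<\nu(V).$$
*Then $(L,\delta,\delta')$ is hard.*

In the reduction, the agent's effort specifies symmetric tensors, and her score change is the associated Hermite polynomial. If a given formula is satisfiable, she can use the tensor powers of one hidden vector and obtain the gamble $W$. Otherwise, whatever tensors she picks, their contribution is nearly a centered Gaussian. Appendix B proves the lemma and the theorem.

**Consequence for desirable effort.** In our instances the agent can always pass by manipulating the single observed feature, which is undesirable and enormously costly. The existence of a cheap, safe and desirable profile thus does not ensure that an efficient agent can find one.

## 5 Shallow Graphs

We now show that the depths in Proposition 2 and Theorem 1(a) are optimal up to a constant factor.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every instance of depth $1\le L\le c\ln(1/\delta)$, with any Gaussian prior on the edge weights.*

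*(a) The convex hull of $\mathcal S_\delta$ is contained in $\mathcal S_{\delta^{1/3}}$.*

*(b) Fix $B>1$. If $\mathcal S_\delta$ contains a profile of cost at most $1$, a randomized algorithm finds, with probability at least $2/3$, a profile of cost at most $B$ and risk at most $\delta^{1/3}$. It runs in time polynomial in the input length and $1/\delta$.*

The proof is in Appendix C. We have not optimized $c$, which is small, or the running time, which is impractical.

**Corollary 1.** *Assume rETH and fix $\varepsilon\in(0,1/2)$. Let $L^\star(\delta)$ be the least $L$ for which $(L,\delta,1/2-\varepsilon)$ is hard. As $\delta\to0$,*
$$c\ln(1/\delta)\le L^\star(\delta)\le(1+o(1))\ln(1/\delta).$$

*Proof.* Combine Theorems 1(a) and 2(b). ∎

## 6 Discussion

Knowing the classifier does not by itself make best-responding easy. In the worst case, what matters is the depth of the uncertain graph relative to $\log(1/\delta)$.

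Three questions remain. First, our computational bounds use correlated edge weights, which the model permits; we prove only geometric lower bounds for independent weights. Second, we do not know whether rETH can be weakened to $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Third, the leading constant in Corollary 1 is undetermined.

## A Proofs for the Limits of Convexity

### A.1 Proof of Proposition 1

Take the path $1\to2\to3$ and $h=(0,0,1)$. Let the weights be independent, with $w_1\sim\mathcal N(0,1)$ and $w_2\sim\mathcal N(t,1)$, where $\Phi(-t)<\delta$. Then $Z=(w_1w_2,w_2,1)$, and the profile $(1,s,\alpha-y)$ has risk
$$R(s,y)=\mathbb P[(w_1+s)w_2<y].$$
This function is continuous. It is $1$-Lipschitz in $s$, by the total variation bound for shifted Gaussians. Moreover,
$$R(s,0)=\Phi(-s)\Phi(t)+\Phi(s)\Phi(-t)$$
is strictly decreasing in $s$ and equals $\delta$ at some $s_0$.

Conditioning on $w_2$ and applying Fatou's lemma gives
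$$\liminf_{y\downarrow0}\frac{\delta-R(s_0,-y)}{y}\ \ge\ \Phi'(s_0)\,\mathbb E\frac1{|w_2|}=\infty.\tag{1}$$

By continuity, the point $P_1=(s_0+1,y_1)$ is feasible for some $y_1>0$. By (1) and the Lipschitz bound, $P_2=(s_0-2\tau,-\tau y_1)$ is feasible for small $\tau>0$. However,
$$\frac{\tau P_1+P_2}{1+\tau}=\Big(s_0-\frac{\tau}{1+\tau},\,0\Big)$$
has risk greater than $\delta$. ∎

### A.2 Proof of Proposition 2

For a standard Gaussian $G$, we have $\mathbb E|1+\sigma G|^{1/2}=1-\sigma^2/8+o(\sigma^2)$. Fix a rational $\sigma>0$ for which this expectation equals some $\gamma<1$.

Let $\alpha=1$ and let $h$ be the indicator of a sink. Join nodes $v_1,\dots,v_m$ to the sink by disjoint paths of $L-1$ edges with independent $\mathcal N(1,\sigma^2)$ weights. Their contributions $Y_1,\dots,Y_m$ are i.i.d. with mean one. Let $\bar Y$ be their average.

Add sources $s_1,\dots,s_m$, and give the edge $s_i\to v_j$ the known weight $1/m-\mathbf 1[i=j]$. Four units of effort on $s_i$ change the score by $4(\bar Y-Y_i)$. By Markov's inequality applied to $|Y_i|^{1/2}$, the risk is at most
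$$\mathbb P[\bar Y<1/2]+\mathbb P[Y_i>1/4]\le\mathbb P[\bar Y<1/2]+2\gamma^{L-1}.$$
This is at most $\delta$ for some $L=O(\log(1/\delta))$ and large $m$. The average of these $m$ profiles changes the score by exactly zero. ∎

## B Proofs for the Limits of Computation

### B.1 Two Supporting Results

For a Hermitian operator $M$ on two complex registers of dimension $D$, let $h_{\rm Sep}(M)$ be the maximum of $\langle x\otimes y,M(x\otimes y)\rangle$ over unit vectors $x,y$. We use the following result. It comes from applying Lemmas 6 and 7 of Harrow and Montanaro (2013) to the protocol of Aaronson et al. (2009) and rounding the verifier's operator.

**Fact 1.** *For every constant $\eta>0$, a 3SAT formula with $n$ clauses can be mapped in time $\exp(\sqrt n\,\mathrm{polylog}\,n)$ to an operator $0\preceq M\preceq I$ with entries in $\mathbb Q+i\mathbb Q$. If the formula is satisfiable, then $h_{\rm Sep}(M)\ge1-\eta$. Otherwise, $h_{\rm Sep}(M)\le\eta$.*

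We need a real version with a symmetric witness.

**Lemma 2.** *From $M$, one can compute in polynomial time a rational symmetric matrix $0\preceq P\preceq I$ on $\mathbb R^m\otimes\mathbb R^m$, with $m=D^4$, such that $\langle a\otimes b,P(a\otimes b)\rangle\le h_{\rm Sep}(M)$ for all unit $a,b$. Equality holds for some $a=b=u$.*

*Proof.* The Hermitian $D\times D$ matrices form a real Euclidean space with orthonormal basis $((1+i)E_{jk}+(1-i)E_{kj})/2$. Identify its tensor square with $\mathbb R^m$. By vectorizing matrices, view the elements of $\mathbb R^m$ as vectors on four complex registers.

Let $M$ act on register 1 of one copy of $\mathbb R^m$ and register 3 of a second copy. Let $P$ represent the resulting real quadratic form on $\mathbb R^m\otimes\mathbb R^m$. Then $0\preceq P\preceq I$.

At $a\otimes b$, the form equals $\operatorname{tr}M(\rho\otimes\rho')$ for reduced density matrices $\rho,\rho'$, so it is at most $h_{\rm Sep}(M)$. If $x,y$ attain $h_{\rm Sep}(M)$, then $u=xx^*\otimes yy^*$ gives equality. ∎

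For a symmetric $k$-tensor $T$ and a standard Gaussian vector $g$, let $I_k(T)$ denote the associated Hermite polynomial in $g$. It is linear in $T$ and satisfies
$$I_k(u^{\otimes k})=\mathrm{He}_k(\langle u,g\rangle)\ \text{ for unit }u,\qquad \mathbb E\,I_k(T)I_l(T')=\mathbf 1[k=l]\,k!\,\langle T,T'\rangle.$$
A *flattening* of $T$ is the matrix obtained by splitting its indices into two nonempty groups. The norm $\|T\|$ is Euclidean. The next lemma is standard, and we include its derivation.

**Lemma 3.** *Suppose $Y=\sum_{k=1}^LI_k(T_k)$ has variance one, and all flattenings of $T_2,\dots,T_L$ have operator norm at most $\zeta$. Then $\sup_y|\mathbb P[Y\le y]-\Phi(y)|\le C_L\zeta$, where $C_L$ depends only on $L$.*

*Proof.* Let $\Gamma=\langle\nabla Y,\sum_l\nabla I_l(T_l)/l\rangle$. Theorem 3.1 of Nourdin and Peccati (2009) bounds the supremum by $\|\Gamma-1\|_2$. The Hermite product formula gives
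$$\Gamma=\sum_{k,l}\sum_{s=1}^{\min(k,l)}k\,(s-1)!\binom{k-1}{s-1}\binom{l-1}{s-1}I_{k+l-2s}\big(\mathrm{sym}(T_k\otimes_sT_l)\big),$$
where $\otimes_s$ contracts $s$ pairs of indices.

The terms with $s=k=l$ sum to $\sum_kk!\|T_k\|^2=1$. In any other term, $s<\max(k,l)$; say $s<k$. The contraction is then the product of a flattening of $T_k$ and a matrix of Frobenius norm $\|T_l\|\le1$, so its norm is at most $\zeta$. Symmetrization does not increase norms. The number of terms and their coefficients depend only on $L$. ∎

### B.2 Proof of Lemma 1

Let $K$ be a large integer constant, chosen below. Given a formula, obtain $P$ from Fact 1 and Lemma 2 with $\eta=K^{-4}$. We may assume that $m$ is large. Throughout, $P$ acts on the first two indices of a tensor.

**The scores.** Take independent standard Gaussians $g_0,G\in\mathbb R$, $g\in\mathbb R^m$, and $G_k\in(\mathbb R^m)^{\otimes k}$. For reals $t,\sigma$ and symmetric tensors $T_1,\dots,T_L$, define
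$$X=tV(g_0)+Y,\qquad Y=\sigma G+\sum_{k=1}^LI_k(T_k)+K\sum_{k=2}^L\langle G_k,(I-P)T_k\rangle.$$
The *coordinates* of $X$ are $t$ (omitted if $V=0$), $\sigma$, and one entry of $T_k$ for each multiset of $k$ indices. Thus $X$ is a linear combination of $O(m^L)$ rational polynomials of degree at most $L$, one per coordinate. Also,
$$\operatorname{Var}Y=\sigma^2+\sum_{k\ge1}k!\|T_k\|^2+K^2\sum_{k\ge2}\|(I-P)T_k\|^2.\tag{2}$$

**The graph.** Create a sink, and one source per coordinate. The sources are the desirable features. For each monomial in a source's polynomial, add a fresh path of $L$ edges from that source to the sink. Use the monomial's Gaussian factors as edge weights, pad with weights equal to $1$, and multiply the first edge by the monomial's coefficient. These weights are jointly Gaussian.

Let $d$ be the number of nodes and $\kappa=2^{-2d}$. Set $\alpha=1$, and let $h$ equal $\kappa$ at the sink and $0$ elsewhere. Finally, multiply all edges leaving sources by $\Lambda/\kappa$, for an integer $\Lambda=O(m^L)$ chosen below. The instance has polynomial size.

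A profile $e$ changes the score by $\Lambda X+\xi$, where $X$ has coordinates $e_{\mathcal D}$ and $\xi$ comes from effort on the other nodes. Each such node contributes $\kappa$ times a monomial of degree less than $L$ with coefficient one. Hence
$$\|\xi\|_2=O(d\,2^{-2d})\,\|e\|_\infty.\tag{3}$$

**Satisfiable formulas.** Since $W$ has mean zero, $W=\sum_{k=1}^La_k\mathrm{He}_k$. Take $t=1$, $\sigma=\sigma_0$, and $T_k=a_ku^{\otimes k}$, with $u$ from Lemma 2. Because $0\preceq I-P\preceq I$,
$$\|(I-P)T_k\|^2\le a_k^2\,\langle u\otimes u,(I-P)(u\otimes u)\rangle\le a_k^2K^{-4}.$$
So $X$ equals $V(g_0)+\sigma_0G+W(\langle u,g\rangle)$ plus centered noise of variance $O(K^{-2})$.

Choose a constant $\tau>0$ with $\mathbb P[V(g_0)+\sigma_0G+W(g_1)<2\tau]<\delta$. For large $K$, Chebyshev's inequality gives $\mathbb P[X<\tau]\le\delta$.

The coordinates of $X$ are bounded by a constant. We can therefore fix $\Lambda=O(m^L)$ in advance so that dividing them by $\tau\Lambda$ gives a vector of $\ell_1$-norm at most one. This vector is a $1$-desirable profile of cost at most one. Its score change is $X/\tau$, so its risk is at most $\delta$.

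**Unsatisfiable formulas.** Consider any coordinates with $Y\neq0$, rescaled so that $\operatorname{Var}Y=1$. By (2), $\|T_k\|\le1$ and $\|(I-P)T_k\|\le1/K$.

Consider a flattening of $T_k$, and unit tensors $a,b$ on its two groups of indices. By the symmetry of $T_k$, we may assume that index 1 belongs to $a$ and index 2 to $b$. Let $a_i,b_j\in\mathbb R^m$ be the fibers of $a$ and $b$ along these two indices. By Lemma 2,
$$\|P(a\otimes b)\|^2\le\langle a\otimes b,P(a\otimes b)\rangle=\sum_{i,j}\langle a_i\otimes b_j,P(a_i\otimes b_j)\rangle\le\eta.$$
Consequently,
$$|\langle T_k,a\otimes b\rangle|\le\|T_k\|\,\|P(a\otimes b)\|+\|(I-P)T_k\|\le2/K.$$

Apply Lemma 3, absorbing the terms in $G$ and $G_k$ into the linear part. Since $Y$ is independent of $g_0$,
$$\mathbb P[X\le0]\ge\nu(V)-2C_L/K.\tag{4}$$
This also holds if $Y=0$. Fix $K$ so that the right side is at least $\delta'+2\varepsilon$ for a constant $\varepsilon>0$.

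It remains to account for $\xi$ when $e\ne0$ is admissible.

- If $\|e\|_\infty\le2^d$, as holds when the cost is at most $2^d$, then (3) gives $\|\xi\|_2=o(1)$. Thus $\mathsf{Risk}(e)\ge\mathbb P[X\le0]-\mathbb P[\xi\ge1]\ge\delta'+\varepsilon$.

- Suppose $e$ is $2^{-d}$-desirable. From $\mathbb EX^2=t^2\,\mathbb EV(g_0)^2+\operatorname{Var}Y$ and (2), we get $\|e_{\mathcal D}\|_2=O(\|X\|_2)$. So (3) gives $\|\xi\|_2\le\omega\|\Lambda X\|_2$ with $\omega=O(d2^{-d})$. The inequality of Carbery and Wright (2001) states that $\mathbb P[|X|\le s\|X\|_2]=O(Ls^{1/L})$ for nonzero Gaussian polynomials of degree at most $L$. Taking $s=\sqrt\omega$ and applying Markov's inequality to $\xi^2$, we find that $\Lambda X+\xi$ and $X$ have the same sign with probability $1-o(1)$. Again $\mathsf{Risk}(e)\ge\delta'+\varepsilon$.

**Conclusion.** Suppose an algorithm as in Definition 1 exists, and run it on this instance. Check that its output has $\|e\|_\infty\le2^d$ or is $2^{-d}$-desirable, and estimate its risk to within $\varepsilon/3$ by sampling. This decides the formula in randomized time $\exp(\sqrt n\,\mathrm{polylog}\,n)$, contradicting rETH. ∎

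### B.3 Proof of Theorem 1

**Part (a).** Take $V=0$, so that $\nu(V)=1/2$, and take $\sigma_0=0$. We use a classical polynomial from Gaussian quadrature,
$$W(x)=\frac{\mathrm{He}_j(x)^2}{r_j-x}.$$
It has degree $2j-1$. It has mean zero because $\mathrm{He}_j$ is orthogonal to $\mathrm{He}_j(x)/(r_j-x)$, which has degree $j-1$. Also, $\mathbb P[W(g_1)\le0]=\Phi(-r_j)$, so Lemma 1 applies.

For the stated cases, $r_3=\sqrt3$ gives $\Phi(-r_3)<0.042$, and $r_4=\sqrt{3+\sqrt6}>2.33$ gives $\Phi(-r_4)<0.01$. Finally, $r_j=(2-o(1))\sqrt j$ (Szegő, 1939), so $\Phi(-r_j)\le\exp(-(2-o(1))j)$.

**Part (b).** If $\delta>1/3$, take $V=0$, $\sigma_0=0$ and $W(x)=1-x^2$. Then $\mathbb P[W(g_1)\le0]<0.32$, and Lemma 1 applies.

Now let $\delta\le1/3$. We use $V_b(x)=x^2-b$ with $0<b\le1/2$. Let $F$ be the distribution function of $g_0^2$, and set
$$\psi(b,\sigma)=\mathbb P[V_b(g_0)+\sigma G\le0]=\mathbb EF(b+\sigma G),\qquad \nu_+(b)=\inf_{\sigma\ge0}\psi(b,\sigma).$$

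*Choosing $b$.* The function $F$ vanishes on $(-\infty,0]$ and is concave on $[0,\infty)$. So for $y\ge0$,
$$F(2b)\le F(b+y)+F(b-y)\le\max\{2F(b),1\}.$$
Since $G$ is symmetric and $F(1/2)<0.53$, it follows that $F(2b)/2\le\psi\le0.53$. The upper bound handles $t<0$ in the definition of $\nu$, giving $\nu(V_b)\ge\min\{\nu_+(b),0.47\}$.

The function $\nu_+$ is continuous because $F$ is uniformly continuous. Moreover, $\nu_+(0)=0$ and $\nu_+(1/2)\ge F(1)/2>1/3$. Let $b_0$ be the largest solution of $\nu_+(b)=\delta$ in $(0,1/2)$. Then $\nu(V_b)>\delta$ for every $b\in(b_0,1/2]$.

*The best Gaussian noise.* We have $\psi(b_0,\sigma)\to1/2$ as $\sigma\to\infty$. Near zero, $\psi(b_0,\sigma)=F(b_0)+\sigma^2F''(b_0)/2+o(\sigma^2)$, and $F''(b_0)<0$. The infimum is therefore attained at some $\sigma_0\in(0,\infty)$.

Put $H(y)=\psi(y,\sigma_0)$, a smooth function with bounded derivatives. The heat equation $\partial_\sigma\psi=\sigma\,\partial_b^2\psi$ gives $H''(b_0)=0$.

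Let $\varphi$ be the density of $\sigma_0G$. Substitute $F'(x)=\int_x^\infty(-F''(s))\,ds$ into $H'=F'*\varphi$ and differentiate. This gives
$$H''(y)=\varphi(y)\int_0^\infty(-F''(s))\Big[1-\exp\Big(\frac{2ys-s^2}{2\sigma_0^2}\Big)\Big]ds.$$
The integral converges, and can be differentiated in $y$, because $\int_0^\infty s(-F''(s))\,ds=1$. Its derivative is strictly negative. Since it vanishes at $b_0$, we get $H'''(b_0)<0$.

*A gamble does better.* Let $W(x)=s(1-x^2)$. Using $\mathbb E(g_1^2-1)^3=8$,
$$\mathbb P[V_{b_0}(g_0)+\sigma_0G+W(g_1)\le0]=\mathbb EH\big(b_0+s(g_1^2-1)\big)=\delta+\tfrac43s^3H'''(b_0)+O(s^4).$$
This is less than $\delta$ for small $s>0$. It stays so when $b_0$ is replaced by a slightly larger rational $b$. Apply Lemma 1 with any $\delta'\in(\delta,\nu(V_b))$.

**Part (c).** If $\delta'\ge1/5$, the claim follows from part (a) for large $L$. Otherwise, choose a rational $b>0$ such that $a=\mathbb P[|g_0|\le b]$ lies in $(2\delta',2.5\delta')$. Let $k$ be the largest even integer at most $L$, and set
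$$V(x)=x^k-b^k,\qquad W(x)=b^k\big(2-(x/\theta)^k\big),\qquad \theta^k=(k-1)!!/2.$$
Then $W$ has mean zero. Since $a<1/2$, we have $\mathbb P[tV(g_0)\le0]\ge a$ for every $t$. Hence $\nu(V)\ge a/2>\delta'$.

The event $V(g_0)+W(g_1)\le0$ requires both $|g_1|\ge\theta$ and $|g_0|\le b|g_1|/\theta$. Also, $\mathbb P[|g_0|\le sb]\le sa$ for $s\ge1$. So the event has probability at most
$$\frac a\theta\,\mathbb E\big[|g_1|\,\mathbf 1[|g_1|\ge\theta]\big]\le\frac{2.5\,\delta'}{\theta}\exp(-\theta^2/2).$$
By Stirling's formula, $\theta^2/2=(1+o(1))L/(2\mathrm e)$. Since $2\mathrm e<6$, the bound is below $\exp(-L/6)\,\delta'$ once $L$ exceeds an absolute constant. Apply Lemma 1 with $\sigma_0=0$. ∎

## C Proofs for Shallow Graphs

Write $Z=Z(g)$ for a standard Gaussian $g\in\mathbb R^n$. Set $\lambda_j=1.1^j\ln(1/\delta)$. By choosing $c$ small, we may assume that $\lambda_0/L$ exceeds any absolute constant we need.

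### C.1 A Separation Procedure

**Lemma 4.** *Given a profile $e$ and an integer $J\ge0$, a randomized procedure using $\exp(O(\lambda_J))$ evaluations of $Z$ returns either nothing or a vector $u$ with $u^\top e<\alpha$. Moreover:*

*(i) If $\mathsf{Risk}(e)>\delta^{1/3}$, it returns a vector with probability at least $\delta^{1/3}/2$.*

*(ii) For each fixed $e^\star\in\mathcal S_\delta$, it returns a vector with $u^\top e^\star<\alpha$ with probability at most $\exp(-\lambda_J)$.*

*Proof.* For $1\le j\le J$, let $N_j=\lceil\exp(0.4\lambda_{j-1})\rceil$, and let $k_j$ be a perfect square in $[400\lambda_{j-1},800\lambda_{j-1}]$. Choose a set $\Theta_j$ of $N_j$ vectors in $\{\pm k_j^{-1/2}\}^{k_j}$ whose pairwise inner products have absolute value at most $1/19$. A greedy choice works, because by Hoeffding's inequality each chosen vector excludes at most a $2\exp(-k_j/722)$ fraction of the candidates.

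*Correlated samples.* Build a tree of height $J$. A node at height $j$ carries an $n\times k_1\times\dots\times k_j$ array. Its $N_j$ children are obtained by contracting the last index with the elements of $\Theta_j$. The root's array has independent standard Gaussian entries.

Every node's array then has independent standard Gaussian entries, and two siblings are $\rho$-correlated with $|\rho|\le1/19$. Each leaf carries a vector $g\in\mathbb R^n$, and we label it by $Z(g)$.

Below a node at height $j$, the leaf labels are values of a polynomial map of $(\theta_1,\dots,\theta_j)$ with degree at most $L$ in each $\theta_i\in\Theta_i$. They therefore span a space of dimension at most
$$D_j=\prod_{i\le j}\binom{k_i+L}{L}.$$
Since $\lambda_0/L$ is large, $\ln\binom{k_i+L}{L}\le L\big(1+\ln(1+k_i/L)\big)\le\lambda_{i-1}/220$. As $\sum_{i\le j}\lambda_{i-1}\le11\lambda_{j-1}$, we get $D_j\le\exp(0.05\lambda_{j-1})$.

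*The output.* Call a leaf *live* if $Z(g)^\top e<\alpha$. Call a node at height $j\ge1$ live if at least $D_j+2$ of its children are live.

We label the live nodes from the bottom up. By Radon's theorem, the labels of $D_j+2$ live children can be split into two parts whose convex hulls meet. Label the parent by a common point. If the root is live, return its label $u$. It is a convex combination of labels of live leaves, so $u^\top e<\alpha$.

*Proof of (i).* Let $q_j$ be the probability that a node at height $j$ is live. Counting its live children gives $N_jq_{j-1}\le N_jq_j+D_j+1$. Therefore,
$$q_J\ge\mathsf{Risk}(e)-\sum_{j\ge1}2\exp(-0.35\lambda_{j-1})\ge\delta^{1/3}-4\delta^{0.35}\ge\delta^{1/3}/2.$$

*Proof of (ii).* Call a leaf *suspect* if $Z(g)^\top e^\star<\alpha$. Call any other node suspect if at least two of its children are. By induction, a live node that is not suspect has a label $u$ with $u^\top e^\star\ge\alpha$, since one part of its Radon partition contains no suspect child.

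Whether a node is suspect depends only on its array. For $\rho$-correlated standard Gaussian vectors $x,x'$ and a measurable set $S$, hypercontractivity gives $\mathbb P[x,x'\in S]\le\mathbb P[x\in S]^{2/(1+|\rho|)}$ (O'Donnell, 2014, Chapter 11). So the probability $s_j$ of being suspect at height $j$ satisfies
$$s_j\le\binom{N_j}{2}s_{j-1}^{1.9}\le\exp(0.8\lambda_{j-1})\,s_{j-1}^{1.9}.$$
Since $s_0\le\delta$, induction gives $s_j\le\exp(-\lambda_j)$. ∎

### C.2 Proof of Theorem 2

**Part (a).** Suppose a convex combination $e$ of $e_1,\dots,e_m\in\mathcal S_\delta$ has risk greater than $\delta^{1/3}$. Choose $J$ with $m\exp(-\lambda_J)<\delta^{1/3}/2$. With positive probability, Lemma 4 returns $u$ with $u^\top e<\alpha$ and $u^\top e_i\ge\alpha$ for all $i$. This is impossible.

**Part (b).** Let $e^\star$ be the promised profile, and let $s$ be the input length plus $1/\delta$. Fix a rational $0<\eta\le\min\{1/4,(B-1)/6\}$.

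We will sample $\mathrm{poly}(s)$ leaves in total. With probability at least $0.99$, all their labels have norm at most some $R=2^{\mathrm{poly}(s)}$. Since $(1+4\eta)(1-\eta)\ge1+2\eta$, there is a ball $\mathcal B$ of radius $2^{-\mathrm{poly}(s)}$ around $(1+4\eta)e^\star$ whose points $e'$ have cost at most $1+5\eta$ and satisfy
$$u^\top e'\ge(1+\eta)\alpha\qquad\text{whenever }\|u\|_2\le R\text{ and }u^\top e^\star\ge(1-\eta)\alpha.$$

Run the ellipsoid method (Grötschel et al., 1988) from a ball containing all profiles of cost at most $B$. Given cuts that retain $\mathcal B$, it stops within $T=\mathrm{poly}(s)$ iterations.

At a center $e$, first use the convex cost function either to separate $e$ from $\mathcal B$ or to certify that $\mathsf{Cost}(e)\le B$. In the latter case, run Lemma 4 independently $r=\lceil2\delta^{-1/3}\ln(100T)\rceil$ times, with the least $J$ such that $\exp(-\lambda_J)\le1/(100rT)$. If some run returns a vector, use it as the cut. Otherwise, output $e$.

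By (ii), all cuts retain $\mathcal B$ except with probability $0.01$. By (i), a profile of risk greater than $\delta^{1/3}$ is output with probability at most $0.01$. Since $\lambda_J=O(\log s)$, the trees and the sets $\Theta_j$ can be built in polynomial time.

Finally, we account for precision. Round the root arrays and $\Sigma_w^{1/2}$ to $\mathrm{poly}(s)$ bits, so that leaf scores under $e$ and $e^\star$ change by less than $\eta\alpha$. Perform all later arithmetic exactly. The bound $D_j$ is algebraic and still holds.

Declare a leaf live when its computed score under $e$ is below $(1+\eta)\alpha$. This only enlarges the set of live nodes. A live root that is not suspect then yields $u^\top e<(1+\eta)\alpha$ and $u^\top e^\star\ge(1-\eta)\alpha$, so $u$ still separates $e$ from $\mathcal B$. Bit lengths grow by a factor $\mathrm{poly}(D_j)$ at height $j$, and hence by $\exp(O(\lambda_J))=\mathrm{poly}(s)$ overall. ∎
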